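# Learning Non-Linear Dynamical Systems in One Pass at the Sharp Rate, Without Mixing or Light Tails

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of $A^*\in\mathbb R^{d\times d}$ from one trajectory of $X_{t+1}=\phi(A^*X_t)+\eta_t$, where $\phi$ is a known $\zeta$-expansive link. For systems that do not mix, Jain, Kowshik, Nagaraj and Netrapalli gave an offline estimator. It needs sub-Gaussian noise, and its bound loses a logarithmic factor in the size of the states. We give a one-pass algorithm with $O(d^2)$ memory whose Frobenius error is at most
$$(1+o(1))\,\frac{d+\sqrt{2\log(2/\delta)}}{\zeta\sqrt T}$$
with probability $1-\delta$, for isotropic noise of unknown law with four moments. Neither constant in the numerator can be lowered. The result requires either that $\phi'$ is Hölder continuous, or that the noise has a smooth density and $A^*$ has no zero row. When $\phi''$ is bounded, it holds for systems that grow like $\rho^t$ with $\rho=1+o(T^{-1/2})$, whereas the earlier bound is near-optimal only for $\rho=1+\tilde O(1/T)$. The scale $T^{-1/2}$ is the best possible when the noise covariance is unknown.

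## 1 Introduction

A basic model of a non-linear dynamical system (NLDS) is
$$X_{t+1}=\phi(A^*X_t)+\eta_t. \tag{1}$$
Here $X_t\in\mathbb R^d$ is the state, the noise vectors $\eta_t$ are i.i.d., and the increasing link $\phi$ acts on each coordinate. *System identification* asks for an estimate of $A^*$ from $X_0,\dots,X_T$.

Jain et al. [1] showed that this is possible without mixing when the slopes of $\phi$ lie in $[\zeta,1]$. Let $\hat G$ be the empirical second moment matrix, $\sigma^2$ the noise variance, and $\sigma^2R$ a bound on $\|X_t\|^2$. At constant confidence, their Theorem 1 gives
$$\|\hat A-A^*\|_{\mathsf F}^2\lesssim\frac{\sigma^2d^2\log R}{\zeta^2T\lambda_{\min}(\hat G)}\lesssim\frac{d^2\log R}{\zeta^2T}. \tag{2}$$
The factor $\log R$ has order $\log T$ for marginally stable systems. It has order $T\log\rho$ for systems that grow like $\rho^t$. The estimator is offline and the noise is sub-Gaussian. Their results for heavy tails and for streaming both return to the mixing assumption.

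We remove the logarithm from the worst-case rate in (2), and we do so in one pass, under heavy tails, and without mixing. The logarithm comes from the geometry of the states, which can keep changing along the trajectory. We therefore regress on the *prediction residuals* of an online learner, which are nearly i.i.d. whatever the states do. The learner's error then enters only at second order. For smooth links, the squared error is of the order of the minimax rate plus the *square* of (2).

**Our Contributions.**

1. We give a streaming algorithm whose leading error term has no logarithmic factor and has optimal constants (Theorem 1). It needs four moments of the noise and a mild smoothness condition.
2. For links with bounded second derivative, its error is $O(T^{-1/2}+\log\rho)$ in fixed dimension, for $\rho\ge1$ near one. This is the minimax rate when the noise covariance is unknown (Corollary 1 and Proposition 1).
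3. With no smoothness condition, its first stage attains the worst-case rate in (2), still in one pass and under heavy tails (Theorem 2).

**Related Works.** Sattar and Oymak [2] and Foster et al. [3] treat stable systems of the form (1). Ziemann and Tu [4] obtain the i.i.d. rate up to logarithms, again for stable systems. Zhang and Zhang [5] analyze an online Newton method under stability, with asymptotic rate $\log T/T$. For non-mixing systems, (2) is the best published bound we know of. Table 1 gives a comparison.

For linear systems, Simchowitz et al. [6] handle marginal stability up to logarithms. The log-free single-trajectory bounds of [7, 8] require strict stability. Heavy tails in the linear case are studied in [9].

Several of our ingredients are borrowed. The first stage is an online Newton method with the usual potential function [10, 11], and its leverage-dependent truncation follows work on heavy-tailed bandits [12]. The second stage builds on residual regression and orthogonal scores [13, 14], and on online debiasing [15]. The closest method is that of Lin, Khamaru and Wainwright [16]. They prove asymptotic normality in adaptive generalized linear models whose sampling probabilities are known or consistently estimated. Constructed instruments for linear autoregressions appear in [17]. Lemma 5 adapts an argument of Catoni and Giulini [18].

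| Result | Squared error | Extra smoothness | System | Noise | Algorithm |
|---|---|---|---|---|---|
| [1], Theorem 1 | $d^2\log R/T$ | none | non-mixing | sub-Gaussian | offline |
| [1], Theorem 2 | $d^2/T$ | none | mixing | 4th moment | offline |
| [1], Theorem 3 | $d^2\log T/T$ | bounded $\phi''$ | mixing | sub-Gaussian | streaming |
| **Theorem 1** | $d^2/T$, sharp constants | Assumption 4 | non-mixing | 4th moment | streaming |
| **Theorem 2** | $d^2\log R/T$ | none | non-mixing | 4th moment | streaming |

*Table 1: Leading terms for constant $\zeta$ and $\delta$, when the smallest eigenvalue of the second moment matrix has order $\sigma^2$.*

## 2 Problem Statement

We observe $X_0,\dots,X_T$ from (1), with $X_0$ deterministic and $\phi(0)=0$. The noise is centered, and its law and covariance $\Sigma$ are unknown. We write $\operatorname{cond}(\Sigma)=\|\Sigma\|\|\Sigma^{-1}\|$. The model of [1] has $\Sigma=\sigma^2I$, so that $\operatorname{cond}(\Sigma)=1$. Fix $\delta\in(0,1/2]$ and put $L=\log(2/\delta)$.

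### 2.1 Assumptions

**Assumption 1 (Expansivity).** For all $y\ge y'$, we have $\zeta(y-y')\le\phi(y)-\phi(y')\le y-y'$, where $\zeta>0$.

**Assumption 2 (Fourth Moment).** We have $\Sigma\succeq\sigma^2I$, and $\mathbb E\langle v,\eta_t\rangle^4\le\kappa^4\sigma^4$ for all unit vectors $v$.

Sub-Gaussian noise with variance proxy $C_\eta\sigma^2$ satisfies the moment bound with $\kappa^2=4C_\eta$. Throughout, $C$ and $c$ are positive constants that depend only on $\kappa$.

**Assumption 3 (Growth).** The number $R\ge\max(2T/\delta,\|A^*\|^2)$ satisfies $\mathbb P(\max_{t\le T}\|X_t\|^2>\sigma^2R)\le\delta/4$.

This replaces the $(C_\rho,\rho)$-*exponential regularity* of [1]. Up to indexing, that condition says that trajectories driven by the same noise satisfy $\|X_t-X_t'\|\le C_\rho\rho^t\|X_0-X_0'\|$. It gives $\zeta\|A^*\|\le C_\rho\rho$. When $X_0=0$, switching on the noise vectors one at a time also gives $\|X_t\|\le C_\rho\sum_{s<t}\rho^{t-s-1}\|\eta_s\|$. By Markov's inequality, Assumption 3 then holds with
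$$\log R=2T\log\max(1,\rho)+2\log\frac{4C_\rho\kappa T\sqrt d}{\zeta\delta}. \tag{3}$$

We use the notation
$$\Lambda=\log R,\qquad \mathcal E=\frac{d(d+L)\Lambda}{\zeta^2T},\qquad \varepsilon=\frac{d^2L}{T}.$$
Since $\Lambda\ge L>1$, we have $\varepsilon\le\mathcal E$. At constant confidence, $\mathcal E$ has the order of the right side of (2).

The last assumption also specifies a slope function $g:\mathbb R\to[\zeta,1]$ for the algorithm, and a remainder $\mathcal R$ for the bound.

**Assumption 4 (Smooth Link or Smooth Noise).** One of the following holds.

* **(a)** For some $\alpha\in(0,1]$, we have $|\phi'(y)-\phi'(y')|\le C_\phi|(y-y')/\sigma|^\alpha$ for all $y,y'$. Set $g=\phi'$ and $\mathcal R=C_\phi\mathcal E^{(1+\alpha)/2}$.
* **(b)** Every row of $A^*$ has norm at least $a_0>0$. The noise has a weakly differentiable density $p$ with $\mathbb E\langle v,\nabla\log p(\eta_t)\rangle^2\le J^2/\sigma^2$ for unit $v$, where $J\ge1$. Put $h=\sigma\mathcal E^{1/7}$. On each interval $[jh,(j+1)h)$, let $g$ be the slope of the chord of $\phi$. Set $\mathcal R=(1+J/a_0)\mathcal E^{9/14}$.

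Case (a) allows discrete noise. Case (b) allows every expansive link, including the leaky ReLU, with for example Gaussian noise or Student noise with more than four degrees of freedom.

## 3 Streaming Learning with Residual Regression

The algorithm runs two *pilot* learners, one on even times and one on odd times, and then corrects them. Its parameters are
$$\bar\ell=\frac{\zeta^2}{C_1L},\quad \beta^2=C_2\sigma^2T\mathcal E,\quad \tau=\frac{2\beta\bar\ell}{\zeta},\quad t_0=\lceil C_3T\mathcal E\rceil,\quad b^2=\sigma^2d\,\varepsilon^{-2/5}.$$
Here $C_1=1400$, $C_2=100\kappa^2C_1^2$, and $C_3$ is large enough in terms of $\kappa$. These values are not optimized.

> **Algorithm 1 (Residual Regression).** Set $A_0=A_1=N=S=0$ and $V_0=V_1=\sigma^2R^{-1}I$. For $t=0,\dots,T-1$:
>
> 1. **Predict.** Compute $P_{t+1}=\phi(A_tX_t)$ and $Z_{t+1}=X_{t+1}-P_{t+1}$. Put
> $$\ell_t=X_t^\top V_t^{-1}X_t,\qquad\gamma_t=\min(1,\bar\ell/\ell_t),\qquad\chi_t=\mathbf 1\{\gamma_t\sqrt{\ell_t}\|Z_{t+1}\|\le\tau\}.$$
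> 2. **Update the pilot.**
> $$V_{t+2}=V_t+\gamma_tX_tX_t^\top,\qquad A_{t+2}=A_t+\zeta^{-1}\gamma_t\chi_tZ_{t+1}X_t^\top V_{t+2}^{-1}.$$
> 3. **Accumulate.** Suppose that $t\ge t_0$, that $\max(\ell_{t-1},P_t^\top V_t^{-1}P_t)\le\bar\ell$, and that $\max(\|Z_t\|,\|Z_{t+1}\|)\le b$. Then, with $D_t=\operatorname{diag}(g(A_tX_t))$, set
> $$N\leftarrow N+(A_tZ_t+D_t^{-1}Z_{t+1})Z_t^\top,\qquad S\leftarrow S+Z_tZ_t^\top.$$
>
> Return $\hat A=NS^{-1}$, or $0$ if $S$ is singular.

With rank-one updates of $V_t^{-1}$, the algorithm stores $O(d^2)$ numbers and uses $O(d^2)$ operations per sample, followed by one matrix inversion. The streaming method of [1] stores about $d^2\tau_{\mathsf{mix}}^2$ numbers, where $\tau_{\mathsf{mix}}$ is the mixing time.

**Theorem 1 (Sharp Rate Without Mixing).** *Suppose Assumptions 1–4 hold and $\mathcal E\le c$. With probability at least $1-\delta$,*
$$\|\hat A-A^*\|_{\mathsf F}\le\sqrt{\operatorname{cond}(\Sigma)}\;\frac{d+\sqrt{2\log(2/\delta)}}{\zeta\sqrt T}+\frac C\zeta\Big(\varepsilon^{3/5}+\mathcal E+\mathcal R\Big).$$

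The first term depends neither on the growth of the trajectory nor on $\kappa$. In case (a), with $\alpha=1$ and constant $\delta$, it dominates once $T\gtrsim(1+C_\phi)^2d^2\Lambda^2/\zeta^4$. Substituting (3) gives the following.

**Corollary 1.** *Let the system be $(C_\rho,\rho)$-exponentially regular, with $X_0=0$. Let $T\to\infty$, with all parameters except $\rho$ fixed. The second term in Theorem 1 is $o(T^{-1/2})$ whenever*

* *$\rho\le1+o(T^{-1/(1+\alpha)})$ in case (a), or*
* *$\rho\le1+o(T^{-7/9})$ in case (b).*

*In case (a) with $\alpha=1$, the error is $O(T^{-1/2}+\log\rho)$ uniformly over $1\le\rho\le1+c'$, where $c'>0$ does not depend on $T$.*

For example, take a link with bounded $\phi''$ and $\rho=1+T^{-1/2}$. The squared error is $O(1/T)$, while the right side of (2) has order $T^{-1/2}$.

**Theorem 2 (Arbitrary Expansive Links).** *Suppose Assumptions 1–3 hold and $\mathcal E\le c$. With probability at least $1-\delta$, for all $t_0\le t\le T$,*
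$$\|A_t-A^*\|_{\mathsf F}^2\le\frac{\beta^2}{\lambda_{\min}(V_t)}\le\frac{C\,d(d+L)\Lambda}{\zeta^2t}.$$

**Remark 1.** Theorem 1 improves the worst-case rate. The middle expression in (2) can be smaller when $\lambda_{\min}(\hat G)\gg\sigma^2\log R$. Offline, the two guarantees can be combined. Let $r$ be the error bound of [1], and project $\hat A$ onto the Frobenius ball of radius $r$ around their estimate. When their bound holds, the resulting error is at most $\min(2r,\|\hat A-A^*\|_{\mathsf F})$.

**Remark 2.** Unlike the offline method of [1], Algorithm 1 takes the bounds $\sigma$, $\kappa$ and $R$ as inputs. They need not be tight, since they do not appear in the leading term.

## 4 Lower Bounds

The following bounds calibrate Theorem 1, and we claim no novelty for their methods. The first two use standard tools. The third uses a system on which least squares is known to be inconsistent [19, 20].

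**Proposition 1.** *Let $X_0=0$ and let Assumption 1 hold.*

1. *Let the noise be $\mathcal N(0,\sigma^2I)$, let $\delta\le1/8$, and let $T\ge d^2+L$. For every estimator there is an $A^*$ with $\|A^*\|_{\mathsf F}\le1/2$ at which the error is at least $c\sqrt{(d^2+L)/T}$ with probability at least $\delta$.*
2. *With the same noise, suppose $\phi'(0)=\zeta$. For every $r>0$,*
$$\liminf_{T\to\infty}\ \inf_{\hat A}\ \sup_{\|A^*\|_{\mathsf F}\le1/2}\mathbb P\big(\zeta\sqrt T\|\hat A-A^*\|_{\mathsf F}>r\big)\ge\mathbb P\big(\|\mathcal N(0,I_{d^2})\|>r\big).$$
3. *Let $\phi(y)=y$, $d\ge2$ and $1<\rho\le2$. For every estimator there is a system with $\|A^*\|\le\rho$ and Gaussian noise, $I/4\preceq\Sigma\preceq I$, at which the error is at least $\log\rho$ with probability at least $1/(2\pi)$.*

The $(1-\delta)$-quantile of $\|\mathcal N(0,I_{d^2})\|$ is asymptotic to $d$ as $d\to\infty$, and to $\sqrt{2L}$ as $\delta\to0$. So neither constant in Theorem 1 can be lowered. Part 3 shows that the term $\log\rho$ in Corollary 1 is necessary when $\Sigma$ is unknown. It makes no claim about noise that is known to be isotropic.

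## 5 Proof Sketch

**The Pilot.** Let $\Delta_t=A^*-A_t$. A potential argument shows that $\|\Delta_tX_t\|^2$ is on average of order $\sigma^2\mathcal E$, apart from a few times of high leverage. Thus $Z_t\approx\eta_{t-1}$. Since the two learners alternate, $A_t$ is fixed before $\eta_{t-1}$ is drawn.

**Residual Regression.** Dividing the next residual by the local slope linearizes the link, so $D_t^{-1}Z_{t+1}\approx\Delta_tX_t+D_t^{-1}\eta_t$. As $X_t=P_t+Z_t$, we get
$$A_tZ_t+D_t^{-1}Z_{t+1}\approx A^*Z_t+\Delta_tP_t+D_t^{-1}\eta_t.$$
The nuisance $\Delta_tP_t$ is uncorrelated with $\eta_{t-1}$. It biases the regression on $Z_t$ only through a product of two pilot errors, which has order $\mathcal E$.

**The Leading Term.** What remains is the martingale $\sum_tD_t^{-1}\eta_t\eta_{t-1}^\top$. Its variance is controlled by the noise alone, so no logarithm of the state size appears.

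**Rough Links.** In case (b), the link has no good local linearization. However, $\phi'/g-1$ integrates to zero over each grid cell. Integration by parts against the noise density turns this cancellation into a small bias.

Appendices A and B give the full proofs.

## 6 Conclusion

Non-mixing systems of the form (1) can be learned in one pass, under heavy tails, with the same worst-case leading error as stable Gaussian systems. Three questions remain open. We have not removed the logarithm when Assumption 4 fails, for example for a rough link with discrete noise. We do not know whether a log-free bound can keep the factor $1/\lambda_{\min}(\hat G)$. We also do not know the optimal range of $\rho$ for links without a bounded second derivative.

## References

1. P. Jain, S. Kowshik, D. Nagaraj, P. Netrapalli. Near-optimal offline and streaming algorithms for learning non-linear dynamical systems. arXiv:2105.11558.
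2. Y. Sattar, S. Oymak. Non-asymptotic and accurate learning of nonlinear dynamical systems. arXiv:2002.08538.
3. D. Foster, A. Rakhlin, T. Sarkar. Learning nonlinear dynamical systems from a single trajectory. arXiv:2004.14681.
4. I. Ziemann, S. Tu. Learning with little mixing. arXiv:2206.08269.
5. L. Zhang, S. Zhang. Online learning for nonlinear dynamical systems without the i.i.d. condition. arXiv:2504.02995.
6. M. Simchowitz, H. Mania, S. Tu, M. Jordan, B. Recht. Learning without mixing. arXiv:1802.08334.
7. Y. Jedra, A. Proutiere. Finite-time identification of stable linear systems: optimality of the least-squares estimator. CDC, 2020.
8. Y. Zhou, S. Tu. CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
9. X. Yang, S. Shin. Learning linear systems under heavy-tailed noise. arXiv:2610.00637.
10. T. L. Lai, C. Z. Wei. Least squares estimates in stochastic regression models. *Ann. Statist.*, 1982.
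11. K.-S. Jun, A. Bhargava, R. Nowak, R. Willett. Scalable generalized linear bandits. arXiv:1706.00136.
12. J. Wang, Y.-J. Zhang, P. Zhao, Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. ICML, 2025.
13. P. Robinson. Root-N-consistent semiparametric regression. *Econometrica*, 1988.
14. V. Chernozhukov et al. Double/debiased machine learning for treatment and structural parameters. *Econom. J.*, 2018.
15. Y. Deshpande, A. Javanmard, M. Mehrabi. Online debiasing for adaptively collected high-dimensional data. arXiv:1911.01040.
16. L. Lin, K. Khamaru, M. Wainwright. Semi-parametric inference based on adaptively collected data. arXiv:2303.02534.
17. T. Magdalinos, K. Petrova. Uniform inference with general autoregressive processes. New York Fed Staff Report 1151, 2025.
18. O. Catoni, I. Giulini. Dimension-free PAC-Bayesian bounds for matrices, vectors, and linear least squares regression. Preprint, 2017.
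19. B. Nielsen. Singular vector autoregressions with deterministic terms. Working paper, 2008.
20. P. Phillips, T. Magdalinos. Inconsistent VAR regression with common explosive roots. *Econometric Theory*, 2013.
21. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.
22. A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Analysis of the Pilot

### A.1 Notation and Basic Inequalities

Replacing $X_t$ by $X_t/\sigma$ and $\phi$ by $\phi(\sigma\,\cdot)/\sigma$, we assume $\sigma=1$. Then $I\preceq\Sigma\preceq\kappa^2I$. Let $\mathcal F_t=\sigma(X_0,\dots,X_t)$, with conditional expectation $\mathbb E_t$ and probability $\mathbb P_t$. The quantities $A_t$, $V_t$ and $P_t$ are $\mathcal F_{t-1}$-measurable. Define
$$\Delta_t=A^*-A_t,\quad\Phi_t=\operatorname{Tr}(\Delta_tV_t\Delta_t^\top),\quad u_t=\Delta_tX_t,\quad e_t=\phi(A^*X_t)-\phi(A_tX_t).$$
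Then $Z_{t+1}=e_t+\eta_t$. Assumption 1 and Cauchy–Schwarz give
$$\langle u_t,e_t\rangle\ge\zeta\|u_t\|^2,\qquad\|e_t\|^2\le\|u_t\|^2\le\Phi_t\ell_t. \tag{4}$$
Since $\Lambda\ge L>1$, the parameters satisfy
$$\bar\ell\le\zeta^2/8,\quad\beta^2\bar\ell\ge\kappa^2d,\quad\tau^2\ge32\kappa^2d,\quad\tau\ge2\beta\bar\ell,\quad96d\Lambda\le\beta^2\bar\ell. \tag{5}$$

Call an event *negligible* if its probability is at most $\delta/100$. Note that $e^{-10L}\le\delta/100$. We use three standard facts.

**(F1)** Let $U=y+M\eta_t$ for a fixed vector $y$ and matrix $M$. Then $\mathbb E\|U\|^2\ge\|y\|^2+\|M\|_{\mathsf F}^2$. Minkowski's inequality gives $(\mathbb E\|U\|^4)^{1/4}\le\|y\|+\kappa\|M\|_{\mathsf F}$. Hence $\mathbb E\|U\|^4\le C(\mathbb E\|U\|^2)^2$, and the Paley–Zygmund inequality gives $\mathbb P(\|U\|^2\ge\frac12\mathbb E\|U\|^2)\ge c$.

**(F2)** Let $W_j$ be adapted with $|W_j|\le M$, and let $\mathbb E'$ denote conditioning on the past of $W_j$. Fix $0<\theta\le1/M$. With probability at least $1-e^{-y}$, for all $n$,
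$$\sum_{j\le n}W_j\le\sum_{j\le n}\big(\mathbb E'W_j+\theta\,\mathbb E'W_j^2\big)+y/\theta.$$
This follows from $e^z\le1+z+z^2$ on $[-1,1]$ and Ville's inequality. If $0\le U_j\le M$, taking $W_j=-U_j$ and $\theta=1/(2M)$ gives
$$\sum\mathbb E'U_j\le2\sum U_j+4My. \tag{6}$$

**(F3)** Let $\xi_t$ be $\mathcal F_{t+1}$-measurable Euclidean vectors with $\|\xi_t\|\le M$, and fix $v>0$. Outside a negligible event, $\sum\mathbb E_{t-1}\|\xi_t\|^2\le v$ implies
$$\Big\|\sum(\xi_t-\mathbb E_{t-1}\xi_t)\Big\|\le C\big(\sqrt{vL}+ML\big).$$
This follows from Pinelis' inequality [21]. That inequality says that a Hilbert-space martingale, with increments bounded by $M$ and total conditional second moment at most $v$, exceeds $r$ in norm with probability at most $2\exp(-r^2/(2v+2Mr/3))$. We apply it to even and odd $t$ separately, stopping before the second moments exceed $v$.

### A.2 Proof of Theorem 2

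All conclusions in Appendices A and B are asserted on the event $\max_t\|X_t\|^2\le R$. We do not condition on this event.

Let $\tilde\ell_t=\gamma_t\ell_t=\min(\ell_t,\bar\ell)$. We have $\det V_{t+2}=(1+\tilde\ell_t)\det V_t$ and $V_t\preceq R^3V_0$. Using $z\le2\log(1+z)$ on $[0,1]$, and then (5), we get
$$\sum_{t<T}\tilde\ell_t\le12d\Lambda,\qquad\#\{t<T:\ell_t\ge\bar\ell/8\}\le\beta^2. \tag{7}$$

**Lemma 1.** *Outside two negligible events, $\Phi_t\le\beta^2$ for all $t$, and $\sum_{t<T}\gamma_t\|u_t\|^2\le8\beta^2$.*

*Proof.* Put $\tilde u_t=\sqrt{\gamma_t}u_t$ and $\tilde Z=\sqrt{\gamma_t}Z_{t+1}$. Expanding the update and using $V_{t+2}\succeq V_t$ gives
$$\Phi_{t+2}\le\Phi_t+\|\tilde u_t\|^2+W_t,\qquad W_t=\chi_t\Big(-\frac2\zeta\langle\tilde u_t,\tilde Z\rangle+\frac{\tilde\ell_t}{\zeta^2}\|\tilde Z\|^2\Big).$$

Suppose $\Phi_t\le\beta^2$. By (4), $\|\tilde u_t\|^2\le\beta^2\tilde\ell_t$, and therefore $\gamma_t\sqrt{\ell_t}\|e_t\|\le\beta\bar\ell\le\tau/2$. Markov's inequality and (5) give
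$$\mathbb P_t(\chi_t=0)\le4\kappa^2d\,\tilde\ell_t/\tau^2\le\tilde\ell_t/8\le1/8.$$
The noise is centered, so $|\mathbb E_t\chi_t\langle\tilde u_t,\eta_t\rangle|\le\kappa\|\tilde u_t\|(\tilde\ell_t/8)^{1/2}$. With (4), (5) and the AM–GM inequality,
$$\mathbb E_tW_t\le-\frac74\|\tilde u_t\|^2+\frac{2\kappa}\zeta\|\tilde u_t\|\sqrt{\frac{\tilde\ell_t}8}+\frac{\tilde\ell_t}{\zeta^2}\big(\|\tilde u_t\|^2+\kappa^2d\big)\le-\frac32\|\tilde u_t\|^2+\frac{2\kappa^2d\,\tilde\ell_t}{\zeta^2}.$$

Let $\vartheta=\beta^2\bar\ell/\zeta^2=\beta^2/(C_1L)$. Then $\tau^2/\zeta^2\le\vartheta/2$, and $|W_t|\le2\beta\tau/\zeta+\tau^2/\zeta^2\le5\vartheta$. Moreover,
$$\mathbb E_tW_t^2\le\frac8{\zeta^2}\|\tilde u_t\|^2(\beta^2\bar\ell+\kappa^2)+\frac{\vartheta\tilde\ell_t}{\zeta^2}\big(\|\tilde u_t\|^2+\kappa^2d\big)\le17\vartheta\|\tilde u_t\|^2+\frac{\vartheta\kappa^2d\,\tilde\ell_t}{\zeta^2}.$$

Apply (F2) to $W_t\mathbf 1\{\Phi_t\le\beta^2\}$ along each parity class, with $\theta=1/(68\vartheta)$ and $y=10L$. Initially $\Phi_0=\Phi_1\le d\le\beta^2$. If $\Phi_s\le\beta^2$ for all $s\le t$ in the class of $t$, then (7) gives
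$$\Phi_{t+2}+\frac14\sum_{s\le t,\ s\equiv t\ (2)}\|\tilde u_s\|^2\le d+\frac{36\kappa^2d^2\Lambda}{\zeta^2}+\frac{680\beta^2}{C_1}\le\beta^2.$$
Induction proves both claims. ∎

**Lemma 2.** *Outside a negligible event, $V_t\succeq ctI\succeq4\beta^2I$ for all $t_0\le t\le T$.*

*Proof.* Fix a unit vector $v$. By (F1), $\mathbb P_{s-1}(|\langle v,X_s\rangle|\ge1/2)\ge c$ for $s\ge1$. By (6), except with probability $e^{-ct}$, this event occurs at $ct$ or more times $s\le t-2$ of the same parity as $t$.

Take a union bound over $t\ge t_0$ and over a $1/(4\sqrt R)$-net of the sphere, of size at most $e^{Cd\Lambda}$. For large $C_3$, the exceptional event is negligible. Every unit $v$ then has $|\langle v,X_s\rangle|\ge1/4$ at $ct$ such times. By (7), at most $\beta^2$ of them have $\gamma_s<1$. So $v^\top V_tv\ge(ct-\beta^2)/16$, which proves the lemma for large $C_3$. ∎

Theorem 2 follows from Lemmas 1 and 2, because $\|\Delta_t\|_{\mathsf F}^2\le\Phi_t/\lambda_{\min}(V_t)$. ∎

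## B Analysis of Residual Regression

### B.1 Active Times

Call a time $t\in[t_0,T)$ *eligible* if
$$\ell_{t-1}\le\bar\ell,\qquad\max(\Phi_{t-1},\Phi_t)\le\beta^2,\qquad V_t\succeq4\beta^2I.$$
Call it *active* if in addition $P_t^\top V_t^{-1}P_t\le\bar\ell$. Both properties are $\mathcal F_{t-1}$-measurable. Let $\mathcal I$ be the set of active times, and put
$$w_t=\mathbf 1\{\max(\|Z_t\|,\|Z_{t+1}\|)\le b\},\qquad s_t^2=\mathbb E_{t-1}\|u_t\|^2+\|e_{t-1}\|^2.$$
When Lemmas 1 and 2 hold, Step 3 is executed exactly at the times $t\in\mathcal I$ with $w_t=1$. At active times, (F1) and eligibility give $\|\Delta_t\|_{\mathsf F}\le\min(s_t,1/2)$.

**Lemma 3.** *Outside two further negligible events,*
$$|\mathcal I|\ge T-C\beta^2,\qquad\sum_{t\in\mathcal I}s_t^2\le C\beta^2,\qquad\sum_{t\in\mathcal I}s_t^4\le C\beta^4/L.$$

*Proof.* We have $X_t=P_t+e_{t-1}+\eta_{t-1}$. At an eligible time, (4) gives $\|e_{t-1}\|^2\le\beta^2\bar\ell$. Hence $e_{t-1}^\top V_t^{-1}e_{t-1}\le\bar\ell/4$.

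If $t$ is eligible but not active, the triangle inequality gives $\mathbb E_{t-1}\ell_t\ge\bar\ell/4$. By (F1), $\mathbb P_{t-1}(\ell_t\ge\bar\ell/8)\ge c$. By (6) and (7), there are at most $C\beta^2$ such times. By (7) and Lemmas 1 and 2, at most $t_0+\beta^2$ times are not eligible. This proves the first claim.

If $t$ is active, then $\mathbb E_{t-1}\ell_t\le\frac94\bar\ell+\kappa^2d/(4\beta^2)\le3\bar\ell$. In particular, $s_t^2\le4\beta^2\bar\ell\le\beta^2/L$. By (F1) and Markov's inequality, with conditional probability at least $c$ we have both $\|u_t\|^2\ge\frac12\mathbb E_{t-1}\|u_t\|^2$ and $\ell_t\le C\bar\ell$. Thus
$$\mathbb E_{t-1}\big[\gamma_t\|u_t\|^2\big]\ge c\,\mathbb E_{t-1}\|u_t\|^2.$$

Apply (6) to $\mathbf 1\{t\in\mathcal I\}\gamma_t\|u_t\|^2$, which is at most $\beta^2\bar\ell$. With Lemma 1, this gives $\sum_{\mathcal I}\mathbb E_{t-1}\|u_t\|^2\le C\beta^2$. Since $\gamma_{t-1}=1$ at active times, Lemma 1 also gives $\sum_{\mathcal I}\|e_{t-1}\|^2\le8\beta^2$. This proves the second claim. The third follows from $s_t^2\le\beta^2/L$. ∎

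Define the linearization error and its bias by
$$r_t=D_t^{-1}e_t-u_t,\qquad B_t=\mathbb E_{t-1}\big[r_t\eta_{t-1}^\top\big].$$
The next two lemmas are proved in Appendix D.

**Lemma 4.** *Under Assumption 4, the conclusion of Lemma 3 implies $T^{-1}\sum_{t\in\mathcal I}\|B_t\|_{\mathsf F}\le C\mathcal R/\zeta$.*

**Lemma 5.** *Let $\xi_t\in\mathbb R^n$ be $\mathcal F_{t+1}$-measurable, with $\mathbb E_t\xi_t=0$ and $\|\xi_t\|\le M$. Fix $v>0$ such that $\omega:=M\sqrt{2L/v}\le1$. Outside an event of probability $e^{-L}$, the bound $\sum\mathbb E_t\xi_t\xi_t^\top\preceq vI$ implies*
$$\Big\|\sum\xi_t\Big\|\le e^{2\omega}\sqrt v\,\big(\sqrt n+\sqrt{2L}\big).$$

### B.2 Proof of Theorem 1

Put $m=\varepsilon^{-2/5}$. We repeatedly use
$$b^2=dm,\qquad m^{-3/2}=\varepsilon^{3/5},\qquad b^2L\le T\varepsilon^{3/5},\qquad d^2L\le\beta^2=C_2T\mathcal E.$$

**Step 1: Decomposition.** Let $q_t=D_t^{-1}e_t-\Delta_tZ_t=r_t+\Delta_tP_t$. Then
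$$N-A^*S=\sum_{t\in\mathcal I}w_tG_t,\qquad G_t=(D_t^{-1}Z_{t+1}-\Delta_tZ_t)Z_t^\top=H_t+K_t, \tag{8}$$
where
$$H_t=D_t^{-1}\eta_t\eta_{t-1}^\top,\qquad K_t=q_tZ_t^\top+D_t^{-1}\eta_te_{t-1}^\top.$$

Fix an active time $t$. Write $\|\cdot\|_{L^p}$ for the $L^p$ norm given $\mathcal F_{t-1}$, using the Frobenius norm for matrices. By (F1), $\|q_t\|_{L^4}\le Cs_t/\zeta$. Let $\Theta$ be any matrix with $\|\Theta\|_{\mathsf F}=1$. Since $\eta_t$ is independent of $\mathcal F_t$, (F1) and Hölder's inequality give
$$\begin{aligned}
\|\langle\Theta,H_t\rangle\|_{L^4}&\le C/\zeta,&\|H_t\|_{L^4}&\le Cd/\zeta,\\
\|\langle\Theta,K_t\rangle\|_{L^2}&\le Cs_t(1+s_t)/\zeta,\qquad&\|K_t\|_{L^2}&\le Cs_t(\sqrt d+s_t)/\zeta.
\end{aligned} \tag{9}$$

Let $\mathcal T_t$ be the event that one of $\eta_{t-1},\eta_t,Z_t,Z_{t+1}$ has norm above $b$. Let $\pi_t=\mathbb P_{t-1}(\mathcal T_t)$. If $s_t\le1$, all four vectors have $L^4$ norm at most $C\sqrt d$, so $\pi_t\le Cm^{-2}$. If $s_t>1$, we use only $\pi_t\le1$. Every estimate involving $\pi_t$ below follows by checking these two cases.

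**Step 2: Bias.** The vector $\Delta_tP_t$ is $\mathcal F_{t-1}$-measurable and $\mathbb E_t\eta_t=0$. Therefore
$$\mathbb E_{t-1}G_t=B_t+(\mathbb E_{t-1}q_t)e_{t-1}^\top.$$
The second term has norm at most $Cs_t^2/\zeta$. By (9) and Hölder's inequality,
$$\|\mathbb E_{t-1}(1-w_t)G_t\|_{\mathsf F}\le\frac C\zeta\Big(\pi_t^{3/4}+s_t(1+s_t)\pi_t^{1/2}\Big)\le\frac C\zeta\big(m^{-3/2}+s_t^2\big).$$
Lemmas 3 and 4 now give
$$\frac1T\sum_{t\in\mathcal I}\|\mathbb E_{t-1}w_tG_t\|_{\mathsf F}\le\frac C\zeta\big(\varepsilon^{3/5}+\mathcal E+\mathcal R\big). \tag{10}$$

**Step 3: Reduction to a bounded martingale.** Let $\bar\eta_t=\eta_t\mathbf 1\{\|\eta_t\|\le b\}$. Hölder's inequality gives $\|\mathbb E\bar\eta_t\|\le Cm^{-3/2}$. Define
$$\bar H_t=D_t^{-1}(\bar\eta_t-\mathbb E\bar\eta_t)\bar\eta_{t-1}^\top.$$
Then $\mathbb E_t\bar H_t=0$. At active times, both $\bar H_t$ and $w_tG_t$ have Frobenius norm at most $2b^2/\zeta$. Also,
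$$\|w_tG_t-\bar H_t\|_{\mathsf F}\le\|K_t\|_{\mathsf F}+\|H_t\|_{\mathsf F}\mathbf 1_{\mathcal T_t}+C\zeta^{-1}m^{-3/2}\|\eta_{t-1}\|.$$
By (9), the conditional second moment of this difference is at most $C\zeta^{-2}(d^2/m+d^2s_t^2+s_t^4)$. By Lemma 3, these bounds sum over $\mathcal I$ to at most $C\zeta^{-2}(d^2T/m+\beta^4/L)$. Combining (F3) with (10) gives, outside a negligible event,
$$\frac1T\Big\|\sum_{t\in\mathcal I}(w_tG_t-\bar H_t)\Big\|_{\mathsf F}\le\frac C\zeta\big(\varepsilon^{3/5}+\mathcal E+\mathcal R\big). \tag{11}$$

**Step 4: Second moment matrices.** We have $\mathbb E_{t-1}Z_tZ_t^\top=\Sigma+e_{t-1}e_{t-1}^\top$. So at active times,
$$\|\mathbb E_{t-1}w_tZ_tZ_t^\top-\Sigma\|\le s_t^2+C(1+s_t^2)\pi_t^{1/2}\le C(s_t^2+1/m).$$
Apply (F3) to $\mathbf 1\{t\in\mathcal I\}w_tZ_tZ_t^\top$ and to $\bar\eta_{t-1}\bar\eta_{t-1}^\top$. In both cases take $M=b^2$ and $v=C(d^2T+\beta^4/L)$. Use Lemma 3 and $\mathbb E\bar\eta_t\bar\eta_t^\top\preceq\Sigma$. Outside two negligible events, with $\epsilon'=C(\varepsilon^{2/5}+\mathcal E)$,
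$$\|S/T-\Sigma\|\le\epsilon',\qquad\sum_{t=1}^{T}\bar\eta_{t-1}\bar\eta_{t-1}^\top\preceq(1+\epsilon')T\Sigma. \tag{12}$$
Since $\mathcal E\le c$, we may assume $\epsilon'\le1/2$. Then $S$ is invertible and $\|T\Sigma S^{-1}\|\le1+2\epsilon'$.

**Step 5: The leading term.** Let $\xi_t=\mathbf 1\{t\in\mathcal I\}\bar H_t\Sigma^{-1}$, viewed as a vector in $\mathbb R^{d^2}$. For $\|\Theta\|_{\mathsf F}=1$, (12) gives
$$\sum_t\mathbb E_t\langle\Theta,\xi_t\rangle^2\le\frac{\|\Sigma\|}{\zeta^2}\sum_t\|\Theta\Sigma^{-1}\bar\eta_{t-1}\|^2\le v:=(1+\epsilon')\frac{\operatorname{cond}(\Sigma)\,T}{\zeta^2}.$$
Lemma 5 applies with $M=2b^2/\zeta$ and $\omega\le Cm\sqrt\varepsilon=C\varepsilon^{1/10}\le1$. Outside an event of probability $\delta/2$,
$$\frac1T\Big\|\sum_t\xi_t\Big\|_{\mathsf F}\le\big(1+C\varepsilon^{1/10}+C\mathcal E\big)\sqrt{\operatorname{cond}(\Sigma)}\,\frac{d+\sqrt{2L}}{\zeta\sqrt T}. \tag{13}$$

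By (8),
$$\hat A-A^*=\Big(\frac1T\sum_{t\in\mathcal I}w_tG_t\Sigma^{-1}\Big)\big(T\Sigma S^{-1}\big).$$
Insert (11), (13) and the bound on $\|T\Sigma S^{-1}\|$. We have $(d+\sqrt{2L})/\sqrt T\le3\sqrt\varepsilon$ and $\operatorname{cond}(\Sigma)\le\kappa^2$. So the multiplicative corrections to the leading term contribute at most $C(\varepsilon^{3/5}+\mathcal E)/\zeta$. This is the claimed bound.

We have excluded the event in Assumption 3, the event in Lemma 5, and eight negligible events. Their total probability is less than $\delta$. ∎

## C Proof of Proposition 1

In parts 1 and 2, rescale so that $\sigma=1$.

**Part 1.** Let $\|A\|_{\mathsf F}\le1/2$. Then
$$\|\mathbb EX_{t+1}X_{t+1}^\top\|\le1+\mathbb E\|AX_t\|^2\le1+\tfrac14\|\mathbb EX_tX_t^\top\|,$$
so $\mathbb EX_tX_t^\top\preceq\frac43I$ for all $t$. The chain rule gives
$$\mathsf{KL}(\mathbb P_A\|\mathbb P_{A'})=\frac12\sum_{t<T}\mathbb E_A\|\phi(AX_t)-\phi(A'X_t)\|^2\le\frac23T\|A-A'\|_{\mathsf F}^2.$$

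The Frobenius ball of radius $r=d/(3\sqrt T)$ contains $4^{d^2}$ points that are $r/4$-separated. Their pairwise divergences are at most $d^2/3$. By Fano's inequality, at one of them the error is at least $r/8$ with probability at least $1/4$.

Next compare $0$ with a matrix of squared Frobenius norm $\log(1/(4\delta))/(4T)$. By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-\mathsf{KL}}\ge2\delta$. This gives an error of $c\sqrt{L/T}$ with probability at least $\delta$. Take the larger of the two bounds.

**Part 2.** Under $A^*=0$, we have $X_t=\eta_{t-1}$. Let $A=\Theta/(\zeta\sqrt T)$ for a fixed $\Theta$. Dominated convergence gives $T\,\mathbb E\|\phi(A\eta_0)-\zeta A\eta_0\|^2\to0$. Hence
$$\log\frac{d\mathbb P_A}{d\mathbb P_0}=\Big\langle\Theta,\ T^{-1/2}\sum_t\eta_t\eta_{t-1}^\top\Big\rangle-\frac12\|\Theta\|_{\mathsf F}^2+o_{\mathbb P}(1).$$
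The normalized sum converges in law to $\mathcal N(0,I_{d^2})$ by the martingale central limit theorem. So the model is locally asymptotically normal with identity information.

For such models, the Hájek–Le Cam theorem [22, Section 3.11] bounds the limiting local minimax risk under a subconvex loss from below by the expected loss of $\mathcal N(0,I_{d^2})$. Apply it to the loss $\mathbf 1\{\|\cdot\|>r\}$.

**Part 3.** We may take $d=2$, adding coordinates of pure noise otherwise. Let $\mathbb Q$ be the law of the trajectory for $A^*=\rho I$ and $\Sigma=I$. For a unit vector $v$, let $\mathbb Q_v$ be the law for
$$A_v=\rho I-(\rho-\rho^{-1})vv^\top,\qquad\Sigma_v=I-(1-\rho^{-2})vv^\top.$$

Put $y_t=\langle v,X_t\rangle$. The likelihood ratio telescopes, because
$$(\rho y_{t+1}-y_t)^2-(y_{t+1}-\rho y_t)^2=(\rho^2-1)(y_{t+1}^2-y_t^2).$$
Thus $d\mathbb Q_v/d\mathbb Q=\rho^T\exp(-\frac12(\rho^2-1)y_T^2)$.

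Under $\mathbb Q$, we have $\sqrt{\rho^2-1}\,X_T=\sqrt{\rho^{2T}-1}\,\Gamma$ with $\Gamma\sim\mathcal N(0,I_2)$. A uniform $v$ satisfies $|\langle v,\Gamma\rangle|\le\rho^{-T}\|\Gamma\|$ with probability at least $\frac2\pi\rho^{-T}$. So the mixture $\bar{\mathbb Q}=\mathbb E_v\mathbb Q_v$ satisfies
$$\frac{d\bar{\mathbb Q}}{d\mathbb Q}\ge\frac2\pi e^{-\|\Gamma\|^2/2}.$$
The right side is at most one and has mean $1/\pi$. Hence the two error probabilities of any test between $\mathbb Q$ and $\bar{\mathbb Q}$ sum to at least $1/\pi$. The claim follows, since $\|A_v-\rho I\|_{\mathsf F}=\rho-\rho^{-1}\ge2\log\rho$ for every $v$. ∎

## D Proofs of Technical Lemmas

### D.1 Proof of Lemma 4

By Lemma 3 and Jensen's inequality,
$$\frac1T\sum_{t\in\mathcal I}s_t^k\le C\mathcal E^{k/2}\qquad(1\le k\le2). \tag{14}$$

Fix an active time $t$ and a row $i$, and condition on $\mathcal F_{t-1}$. Let $a$ and $\Delta$ be the $i$-th rows of $A^*$ and $\Delta_t$. Write
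$$\eta=\eta_{t-1},\qquad y=\langle a,X_t\rangle,\qquad u=\langle\Delta,X_t\rangle,\qquad\nu_i^2=\mathbb Eu^2.$$
Then $\sum_i\nu_i^2\le s_t^2$. By (F1), $\|\Delta\|\le\nu_i$ and $\mathbb Eu^4\le C\nu_i^4$. The $i$-th entry of $r_t$ is
$$r=\int_{y-u}^{y}\Big(\frac{\phi'(z)}{g(y-u)}-1\Big)dz.$$
The $i$-th row of $B_t$ has norm $\sup_{\|v\|=1}\mathbb E[r\langle v,\eta\rangle]$, which is at most $\kappa\|r\|_{L^2}$.

**Case (a).** Here $|r|\le C_\phi|u|^{1+\alpha}/\zeta$, so the row has norm at most $CC_\phi\nu_i^{1+\alpha}/\zeta$. Summing squares gives $\|B_t\|_{\mathsf F}\le CC_\phi s_t^{1+\alpha}/\zeta$. Now apply (14).

**Case (b).** We claim that for every unit vector $v$,
$$|\mathbb E[r\langle v,\eta\rangle]|\le\frac C\zeta\Big(\nu_i^{7/5}h^{-2/5}+\frac{hJ}{a_0}\nu_i\Big). \tag{15}$$
If $h>a_0/J$, this follows from $|r|\le|u|/\zeta$. So assume $h\le a_0/J$, and also $\nu_i>0$.

Let $\psi$ be bounded and Lipschitz, let $Q$ be a polynomial of degree at most two, and let $a'\ne0$. Integration by parts in the direction $a'$ gives
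$$\big|\mathbb E[\psi'(\langle a',X_t\rangle)Q(\eta)]\big|\le\frac{\|\psi\|_\infty}{\|a'\|}\Big(\mathbb E\|\nabla Q(\eta)\|+J\|Q(\eta)\|_{L^2}\Big). \tag{16}$$
All terms are integrable by Assumptions 2 and 4(b).

Define $\Psi(z)=\int_0^z(\phi'/g-1)$. This function vanishes on $h\mathbb Z$. On each cell it is a difference of two numbers in $[0,h]$, so $|\Psi|\le h$. Put $r'=\Psi(y)-\Psi(y-u)$. We bound the contributions of $r'$ and $r-r'$ separately.

If $\|\Delta\|>a_0/2$, then $|r'|\le2h\le4h\nu_i/a_0$. Otherwise write
$$r'=\int_0^1\Psi'(\langle a-\theta\Delta,X_t\rangle)\,u\,d\theta,$$
and apply (16) with $Q=u\langle v,\eta\rangle$ and $\|a-\theta\Delta\|\ge a_0/2$. Both $\mathbb E\|\nabla Q\|$ and $\|Q\|_{L^2}$ are at most $C\nu_i$. In either case,
$$|\mathbb E[r'\langle v,\eta\rangle]|\le ChJ\nu_i/a_0.$$

Next, $g$ is constant on cells, so
$$|r-r'|\le\zeta^{-1}|u|\,\mathbf 1\{\operatorname{dist}(y,h\mathbb Z)\le|u|\}.$$
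For $0<z\le h/2$, the function $\mathbf 1\{\operatorname{dist}(\cdot,h\mathbb Z)\le z\}-2z/h$ has a primitive bounded by $z$. By (16) with $Q=1$,
$$\mathbb P(\operatorname{dist}(y,h\mathbb Z)\le z)\le2z/h+zJ/a_0\le3z/h.$$
This bound is trivial for $z>h/2$. Taking $z=\nu_i^{4/5}h^{1/5}$ gives
$$\mathbb P(\operatorname{dist}(y,h\mathbb Z)\le|u|)\le3z/h+C\nu_i^4/z^4\le C(\nu_i/h)^{4/5}.$$
Hölder's inequality with exponents $(4,4,2)$ now gives $|\mathbb E[(r-r')\langle v,\eta\rangle]|\le C\zeta^{-1}\nu_i(\nu_i/h)^{2/5}$. This proves (15).

Summing squares over rows shows that $\|B_t\|_{\mathsf F}$ is bounded by the right side of (15), with $s_t$ in place of $\nu_i$. By (14) and $h=\mathcal E^{1/7}$,
$$\frac1T\sum_{t\in\mathcal I}\|B_t\|_{\mathsf F}\le\frac C\zeta\Big(\mathcal E^{7/10}h^{-2/5}+\frac{hJ}{a_0}\mathcal E^{1/2}\Big)=\frac C\zeta\Big(1+\frac J{a_0}\Big)\mathcal E^{9/14}.\qquad∎$$

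### D.2 Proof of Lemma 5

For $\theta\in\mathbb R^n$, let
$$F(\theta)=\sum_t\Big(\langle\theta,\xi_t\rangle-\mathbb E_t\big[e^{\langle\theta,\xi_t\rangle}-1-\langle\theta,\xi_t\rangle\big]\Big).$$
Since $\mathbb E_t\xi_t=0$ and $z\le e^{z-1}$, we have $\mathbb Ee^{F(\theta)}\le1$. Set $a=\sqrt{2L/v}$ and $s^2=a/\sqrt{vn}$, and note that $s\le a$. By Fubini's theorem and Markov's inequality, $\int e^F\,d\mathcal N(0,s^2I)\le e^L$ outside an event of probability $e^{-L}$.

When this holds, a change of measure and Jensen's inequality give, simultaneously for all unit vectors $\Theta$,
$$\int F\,d\mathcal N(a\Theta,s^2I)\le L+\frac{a^2}{2s^2}.$$

Put $y=a\langle\Theta,\xi_t\rangle$ and $z=s^2\|\xi_t\|^2/2$, so that $|y|+z\le2\omega$. The Gaussian average of the expression in square brackets is
$$e^{y+z}-1-y=(e^y-1-y)+e^y(e^z-1)\le e^{2\omega}(y^2/2+z).$$
If $\sum\mathbb E_t\xi_t\xi_t^\top\preceq vI$, it follows that
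$$a\Big\langle\Theta,\sum_t\xi_t\Big\rangle\le e^{2\omega}\frac v2(a^2+s^2n)+L+\frac{a^2}{2s^2}\le a\,e^{2\omega}\sqrt v\,\big(\sqrt n+\sqrt{2L}\big).$$
Taking the supremum over $\Theta$ completes the proof. ∎
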